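\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}
\def\oR{\overline{\mathbb{R}}}
\def\B{\mathbb{B}}
\def\ox{\bar{x}}
\def\ph{\varphi}
\def\lm{\lambda}
\def\olm{\bar{\lambda}}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tilt}{tilt}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Exact Relationships for Local Minimizers\\ and Moreau Envelopes in Arbitrary Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
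\maketitle

\begin{quote}
\noindent{\bf Abstract.} We determine all local minimizers of the Moreau envelope of a lower semicontinuous function on an arbitrary Banach space, for every value of the parameter. An explicit formula gives the largest ball on which each of them is minimal. This removes the reflexivity, weak lower semicontinuity, and attainment assumptions from a theorem of Khanh, Khoa, Mordukhovich, and Phat, corrects its parameter range, and gives a stronger error bound on a ball of optimal radius. We also characterize the costs on metric spaces whose envelopes preserve local minimizers. Finally, we answer the question of the same authors about weak sharp and tilt-stable minimizers. The former are preserved exactly when their order is at least two, and the latter exactly when the norm is $2$-uniformly convex.
\end{quote}

\section{Introduction}

The Moreau envelope $e_\lm\ph$, which goes back to \cite{Moreau}, replaces a lower semicontinuous (l.s.c.) function $\ph$ by a more regular one with the same infimum and the same {\em global minimizers}; see \cite{RW}. Algorithms for nonconvex problems usually find only {\em local minimizers}. It therefore matters which of these survive the regularization, and whether new ones can appear.

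Khanh, Khoa, Mordukhovich, and Phat \cite[Theorem~3.5]{KKMP} studied this problem for prox-bounded functions on a Banach space $X$. Assuming that $X$ is {\em reflexive} and $\ph$ is {\em weakly sequentially l.s.c.}, they showed that a local minimizer $\ox$ of $\ph$ is a local minimizer of $e_\lm\ph$ and that
\begin{equation}\label{old}
e_\lm\ph(x)-e_\lm\ph(\ox)\ge\frac1{2\lm}d^2\big(x;P_\lm\ph(x)\big)\quad\text{for all $x$ near }\ox,
\end{equation}
where $P_\lm\ph$ is the proximal mapping. Their argument works for small $\lm$. The statement allows every $\lm$ below the threshold of prox-boundedness, and Example~\ref{ex:range} shows that this range is too large. They proved the converse when $P_\lm\ph(\ox)\ne\emptyset$, treated strong local minimizers in Hilbert spaces, and asked whether {\em weak sharp} minimizers, and {\em tilt-stable} minimizers in infinite dimensions, are preserved too.

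Several other results are close to ours. In $\R^n$, Ahookhosh, Themelis, and Patrinos \cite[Theorem~3.7]{ATP} proved the equivalence of local minimality for Bregman envelopes at points satisfying $P_\lm\ph(\ox)=\{\ox\}$; see also \cite{KKMP2}. Their proof uses compactness. That envelopes create no new extrema is a familiar principle in mathematical morphology \cite{JD}. Ambrosio, Gigli, and Savar\'e \cite[Section~3]{AGS} expressed the slope of $e_\lm\ph$ on a length space through minimizing sequences. Below the threshold of prox-boundedness, the converse implication can also be deduced from their formula, and we borrow their way of measuring proximal steps. Wang et al.\ \cite[Theorem~4.2]{Wang} transferred H\"older error bounds from $\ph$ to $e_\lm\ph$ in $\R^n$, with a loss in the constant and under an assumption on proximal points. Mordukhovich and Sarabi \cite{MS} transferred tilt stability for prox-regular and subdifferentially continuous functions on $\R^n$. The related property of variational convexity is studied in Banach spaces in \cite{KKMP3}, and Adly and Rockafellar \cite{AR} recently found the exact effect of Moreau envelopes on its modulus.

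Our {\em main result}, Theorem~\ref{main}, applies to every l.s.c.\ function on every Banach space and to every $\lm>0$. It states that the largest open ball around $\ox$ on which $\ox$ minimizes $e_\lm\ph$ has radius
\begin{equation*}
\inf_{\ph(w)<\ph(\ox)}\Big(\|w-\ox\|-\sqrt{2\lm\big(\ph(\ox)-\ph(w)\big)}\Big)_+ .
\end{equation*}
This formula yields both implications without the extra assumptions of \cite{KKMP}, the {\em exact set of admissible parameters}, and a {\em sharp error bound}. The proof is elementary and does not use proximal points. We then give necessary and sufficient conditions for the equivalence to persist when the squared norm is replaced by a general cost. As applications of the main theorem, we extend the result of \cite{KKMP} on strong minimizers to all Banach spaces and answer the question above, with no prox-regularity assumption.

Section~\ref{sec:prelim} fixes the notation. The main theorem is proved in Section~\ref{sec:local}, and general costs are treated in Section~\ref{sec:cost}. Sections~\ref{sec:growth} and \ref{sec:tilt} deal with growth conditions and tilt stability, respectively. Section~\ref{sec:open} lists some remaining problems.

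\section{Preliminaries}\label{sec:prelim}

Except where metric spaces are mentioned, $X\ne\{0\}$ is a real Banach space with dual $X^*$. Open and closed balls are written $B_r(x)$ and $\B_r(x)$, and $d(x;C)$ is the distance from $x$ to $C$. We put $\oR:=(-\infty,\infty]$, $t_+:=\max\{t,0\}$, and $\inf\emptyset:=\infty$.

For a proper function $\ph\colon X\to\oR$ and $\lm>0$, the {\em Moreau envelope} is
\begin{equation}\label{env}
e_\lm\ph(x):=\inf_{w\in X}\Big\{\ph(w)+\frac1{2\lm}\|w-x\|^2\Big\}\in[-\infty,\infty),
\end{equation}
and $P_\lm\ph(x)$ is the set of minimizers in \eqref{env}. Clearly $e_\lm\ph\le\ph$. The {\em threshold} $\lm_\ph$ is the supremum of those $\lm$ for which $e_\lm\ph$ is finite somewhere, with $\lm_\ph:=0$ if there are none. We call $\ph$ {\em prox-bounded} if $\lm_\ph>0$. If $\lm<\lm_\ph$, then $\ph$ has a minorant $\beta-\|\cdot-x_0\|^2/(2\mu)$ with $\mu>\lm$, so $e_\lm\ph$ is finite everywhere.

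Since $P_\lm\ph(x)$ may be empty, we follow \cite{AGS} and use the {\em proximal displacement}
\begin{equation*}
D_\lm\ph(x):=\sup\Big\{\limsup_{k\to\infty}\|w_k-x\|\;\Big|\;\{w_k\}\text{ is a minimizing sequence in \eqref{env}}\Big\}.
\end{equation*}
Constant sequences show that $D_\lm\ph(x)\ge\|w-x\|$ for every $w\in P_\lm\ph(x)$. We also need the {\em Huber function}
\begin{equation*}
H_r(t):=t^2-(t-r)_+^2,\qquad t\ge0,\quad 0<r\le\infty.
\end{equation*}
It equals $t^2$ for $t\le r$ and $2rt-r^2$ for $t\ge r$. Thus it is continuous, strictly increasing, and unbounded.

\begin{Definition}\label{def}
Let $f\colon X\to[-\infty,\infty]$ be finite at $\ox$.

{\bf(i)} The {\em radius of minimality} is $\rho(f,\ox):=d\big(\ox;\{f<f(\ox)\}\big)$. The point $\ox$ is a {\em local minimizer} if $\rho(f,\ox)>0$. Points where $f$ is infinite are not counted as local minimizers and are assigned radius $0$.

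{\bf(ii)} $\ox$ is a {\em strong local minimizer} with modulus $\sigma>0$ if $f(x)\ge f(\ox)+\frac\sigma2\|x-\ox\|^2$ near $\ox$.

{\bf(iii)} $\ox$ is a {\em weak sharp local minimizer} of order $p>0$ with modulus $\sigma>0$ (cf.\ \cite{SW}) if
$$
f(x)\ge f(\ox)+\frac\sigma p\,d^p\big(x;\{f=f(\ox)\}\big)\quad\text{near }\ox.
$$
The supremum of such moduli is $\sigma_p(f,\ox)$, with the value $0$ if there are none.

{\bf(iv)} $\ox$ is a {\em tilt-stable local minimizer} with modulus $\kappa>0$ (see \cite{PR,MN}) if, for some $\gamma>0$, the mapping
$$
v\mapsto\operatorname{argmin}\big\{f(x)-\la v,x\ra\;\big|\;x\in\B_\gamma(\ox)\big\}
$$
is single-valued and $\kappa$-Lipschitz near $0\in X^*$ and sends $0$ to $\ox$. The infimum of such moduli is $\tilt(f,\ox)\in[0,\infty]$.
\end{Definition}

If (iv) holds for some $\gamma$, it holds with the same $\kappa$ for every smaller $\gamma$, because the minimizers tend to $\ox$ as $v\to0$.

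\section{Exact Relationships for Local Minimizers}\label{sec:local}

We begin by computing the infimum of the envelope over a ball.

\begin{Lemma}\label{ball}
Let $\ph\colon X\to\oR$ be proper, $\ox\in X$, and $\lm,r>0$. Then
$$
\inf_{x\in B_r(\ox)}e_\lm\ph(x)=\inf_{w\in X}\Big\{\ph(w)+\frac1{2\lm}\big(\|w-\ox\|-r\big)_+^2\Big\}.
$$
\end{Lemma}
\begin{proof}
Interchange the infima over $x$ and $w$, and use $d(w;B_r(\ox))=(\|w-\ox\|-r)_+$.
\end{proof}

The next proposition expresses minimality of the envelope in terms of $\ph$ alone. The point $\ox$ is not assumed to lie in $\dom\ph$.

\begin{Proposition}\label{key}
Let $\ph\colon X\to\oR$ be proper and l.s.c., $\ox\in X$, and $\lm,r>0$. The following are equivalent:

{\bf(a)} $\rho(e_\lm\ph,\ox)\ge r$.

{\bf(b)} $\ox\in\dom\ph$ and
\begin{equation}\label{minorant}
\ph(w)\ge\ph(\ox)-\frac1{2\lm}\big(\|w-\ox\|-r\big)_+^2\quad\text{for all }w\in X.
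\end{equation}
In this case $e_\lm\ph(\ox)=\ph(\ox)$ and $P_\lm\ph(\ox)=\{\ox\}$.
\end{Proposition}
\begin{proof}
Assume (a). The number $m:=e_\lm\ph(\ox)$ is finite and equals the infimum of $e_\lm\ph$ over $B_r(\ox)$. By Lemma~\ref{ball},
\begin{equation}\label{wellposed}
\ph(w)+\frac1{2\lm}\|w-\ox\|^2\ge m+\frac1{2\lm}H_r\big(\|w-\ox\|\big)\quad\text{for all }w\in X.
\end{equation}
Along any minimizing sequence $\{w_k\}$ for $e_\lm\ph(\ox)$, the left-hand side tends to $m$. Hence $H_r(\|w_k-\ox\|)\to0$, and so $w_k\to\ox$ in norm. Lower semicontinuity gives
$$
\ph(\ox)\le\liminf_{k\to\infty}\ph(w_k)=m\le\ph(\ox).
$$
Thus $m=\ph(\ox)$, and \eqref{wellposed} yields both \eqref{minorant} and $P_\lm\ph(\ox)=\{\ox\}$.

Conversely, (b) and Lemma~\ref{ball} give $e_\lm\ph(x)\ge\ph(\ox)\ge e_\lm\ph(\ox)$ for all $x\in B_r(\ox)$. Taking $x=\ox$ shows that $e_\lm\ph(\ox)$ is finite, and (a) follows.
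\end{proof}

In particular, every local minimizer of $e_\lm\ph$ lies in $\dom\ph$. Our main theorem therefore describes all of them.

\begin{Theorem}[\bf local minimizers of Moreau envelopes]\label{main}
Let $\ph\colon X\to\oR$ be l.s.c.\ on a Banach space $X$, and let $\ox\in\dom\ph$. Put $\rho_0:=\rho(\ph,\ox)$, $\rho_\lm:=\rho(e_\lm\ph,\ox)$, and
$$
W:=\{w\in X\mid\ph(w)<\ph(\ox)\},\qquad\olm:=\inf_{w\in W}\frac{\|w-\ox\|^2}{2\big(\ph(\ox)-\ph(w)\big)}.
$$

{\bf(i)} For every $\lm>0$,
\begin{equation}\label{radius}
\rho_\lm=\inf_{w\in W}\Big(\|w-\ox\|-\sqrt{2\lm\big(\ph(\ox)-\ph(w)\big)}\Big)_+ .
\end{equation}
Thus $\ox$ is a local minimizer of $e_\lm\ph$ if and only if this infimum is positive.

{\bf(ii)} If $\ox$ is a local minimizer of $e_\lm\ph$ for some $\lm>0$, then it is a local minimizer of $\ph$, and $\lm\le\olm\le\lm_\ph$. Moreover, $\ph$ and $e_\lm\ph$ have the same minimum value and the same minimizers on $B_{\rho_\lm}(\ox)$.

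{\bf(iii)} If $\ox$ is a local minimizer of $\ph$ and $\ph$ is prox-bounded, then $\olm>0$ and
\begin{equation}\label{lowerradius}
\rho_\lm\ge\Big(1-\sqrt{\lm/\olm}\Big)\rho_0>0\quad\text{for all }\lm\in(0,\olm).
\end{equation}
For $0<\lm<\lm_\ph$, the point $\ox$ is then a local minimizer of $e_\lm\ph$ if and only if $\lm<\olm$.

{\bf(iv)} Let $\ox$ be a local minimizer of $e_\lm\ph$. Then
\begin{equation}\label{huber}
e_\lm\ph(x)-e_\lm\ph(\ox)\ge\frac1{2\lm}H_{\rho_\lm-\|x-\ox\|}\big(D_\lm\ph(x)\big)\quad\text{for all }x\in B_{\rho_\lm}(\ox).
\end{equation}
In particular, whenever $\|x-\ox\|\le\rho_\lm/2$,
\begin{equation}\label{eb}
D_\lm\ph(x)\le\|x-\ox\|\quad\text{and}\quad e_\lm\ph(x)-e_\lm\ph(\ox)\ge\frac1{2\lm}\big(D_\lm\ph(x)\big)^2.
\end{equation}
\end{Theorem}
\begin{proof}
(i) Fix $r>0$. Inequality \eqref{minorant} is automatic for $w\notin W$. For $w\in W$ it is equivalent to
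$$
\|w-\ox\|-\sqrt{2\lm\big(\ph(\ox)-\ph(w)\big)}\ge r.
$$
By Proposition~\ref{key}, one side of \eqref{radius} is at least $r$ if and only if the other is. Both sides are nonnegative, so they are equal.

(ii) Formula \eqref{radius} gives $\rho_0=d(\ox;W)\ge\rho_\lm>0$. By the definition of $\olm$, a number $\mu>0$ satisfies $e_\mu\ph(\ox)=\ph(\ox)$ exactly when $\mu\le\olm$. Hence $\olm\le\lm_\ph$, and Proposition~\ref{key} gives $\lm\le\olm$. On $B_{\rho_\lm}(\ox)$ we have
$$
\ph\ge e_\lm\ph\ge e_\lm\ph(\ox)=\ph(\ox).
$$
So the minimum values agree, and each minimizer of $\ph$ on this ball minimizes $e_\lm\ph$ there. Conversely, a minimizer $x$ of $e_\lm\ph$ on this open ball is a local minimizer of $e_\lm\ph$. Proposition~\ref{key} at $x$ gives $\ph(x)=e_\lm\ph(x)=\ph(\ox)$.

(iii) If $W=\emptyset$, then $\olm=\rho_\lm=\infty$ and there is nothing to prove. Otherwise, for $w\in W$ put
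$$
t(w):=\|w-\ox\|\ge\rho_0,\qquad Q(w):=2\big(\ph(\ox)-\ph(w)\big)/t(w)^2.
$$
Then $1/\olm=\sup_WQ$, and \eqref{radius} reads
\begin{equation}\label{radiusQ}
\rho_\lm=\inf_{w\in W}t(w)\big(1-\sqrt{\lm Q(w)}\big)_+ .
\end{equation}
For $0<\mu<\lm_\ph$, the number $C_\mu:=\ph(\ox)-e_\mu\ph(\ox)\ge0$ is finite, and \eqref{env} gives
\begin{equation}\label{far}
Q(w)\le\frac1\mu+\frac{2C_\mu}{t(w)^2}\quad\text{for all }w\in W.
\end{equation}
Since $t(w)\ge\rho_0>0$, the function $Q$ is bounded. Thus $\olm>0$, and \eqref{lowerradius} follows from \eqref{radiusQ}.

Now suppose that $\lm<\lm_\ph$ and $\rho_\lm>0$. Choose $\mu\in(\lm,\lm_\ph)$ and then $R>\rho_\lm$ with $1/\mu+2C_\mu/R^2<1/\lm$. Using \eqref{far} when $t(w)\ge R$ and \eqref{radiusQ} when $t(w)\le R$, we obtain
$$
\frac1{\olm}\le\max\Big\{\frac1\mu+\frac{2C_\mu}{R^2},\ \frac1\lm\Big(1-\frac{\rho_\lm}R\Big)^2\Big\}<\frac1\lm.
$$
Hence $\lm<\olm$.

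(iv) Let $s:=\|x-\ox\|<\rho_\lm$ and $D:=D_\lm\ph(x)$. Inequality \eqref{minorant} holds with $r=\rho_\lm$; if $\rho_\lm=\infty$, this just says that $W=\emptyset$. Since $\|w-\ox\|\le\|w-x\|+s$, it follows that
$$
\ph(w)+\frac1{2\lm}\|w-x\|^2\ge\ph(\ox)+\frac1{2\lm}H_{\rho_\lm-s}\big(\|w-x\|\big)\quad\text{for all }w\in X.
$$
Apply this along the minimizing sequences for $e_\lm\ph(x)$. As $H_{\rho_\lm-s}$ is continuous, increasing, and unbounded, $D$ is finite and \eqref{huber} holds.

Finally, let $s\le\rho_\lm/2$, so that $s\le\rho_\lm-s$. Taking $w=\ox$ in \eqref{env} gives
$$
H_{\rho_\lm-s}(D)\le2\lm\big(e_\lm\ph(x)-\ph(\ox)\big)\le s^2=H_{\rho_\lm-s}(s).
$$
Therefore $D\le s$ and $H_{\rho_\lm-s}(D)=D^2$, which proves \eqref{eb}.
\end{proof}

By (ii), the prox-boundedness assumed in (iii) is necessary. The following examples show that the parameter range and the error bounds cannot be improved.

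\begin{Example}[\bf the parameter range]\label{ex:range}
On $\R$, let $\ph(x):=\min\{x^2,(x-2)^2-1\}$ and $\ox:=0$. This function is continuous, $\lm_\ph=\infty$, and $0$ is a strong local minimizer. We have
$$
e_\lm\ph(x)=\min\Big\{\frac{x^2}{1+2\lm},\ \frac{(x-2)^2}{1+2\lm}-1\Big\},
$$
so $0$ is a local minimizer of $e_\lm\ph$ exactly when $\lm<\olm=3/2$. Thus the range $0<\lm<\lm_\ph$ in the forward implication of \cite[Theorem~3.5]{KKMP} must be replaced by $0<\lm<\olm$.

The only case not decided by comparing $\lm$ with $\olm$ is $\lm=\olm=\lm_\ph$, and there both outcomes occur. The functions $-\frac12(|x|-1)_+^2$ and $-\frac12(x^2-1)_+$ both have $\olm=\lm_\ph=1$ at $\ox=0$. Formula \eqref{radius} gives $\rho_1=1$ for the first and $\rho_1=0$ for the second.
\end{Example}

\begin{Example}[\bf the error bound]
Let $\|u\|=1$, $a>0$, $\lm=1/2$, and $\ox=0$. Define $\ph(0):=0$, $\ph((1+a)u):=-a^2$, and $\ph:=\infty$ elsewhere. Then $\rho_\lm=1$. Given $s\in(1/2,1)$, take $a$ so small that $(1+a-s)^2-a^2<s^2$. At $x=su$ the only proximal point is $(1+a)u$, the displacement is $D=1+a-s$, and
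$$
e_\lm\ph(x)-e_\lm\ph(0)=D^2-a^2=H_{1-s}(D)<D^2.
$$
So equality holds in \eqref{huber}, and the factor $1/2$ in the radius for \eqref{eb} is optimal in every space.
\end{Example}

\begin{Remark}
Estimate \eqref{eb} implies \eqref{old} wherever $P_\lm\ph(x)\ne\emptyset$, and it controls all proximal points rather than only the nearest ones. Estimate \eqref{old} itself fails in every nonreflexive space. Indeed, James's theorem provides a functional that does not attain its norm. If $\ph$ is the indicator function of its kernel, then $P_\lm\ph(x)=\emptyset$ for every $x$ outside the kernel, and the right-hand side of \eqref{old} is infinite.
\end{Remark}

\begin{Remark}\label{length}
The proof of Theorem~\ref{main} uses only the triangle inequality and the formula for the distance to a ball. Hence the theorem holds in every length space, and in particular in every normed space.

Among complete metric spaces, the validity of \eqref{radius} characterizes length spaces. Given $w\ne\ox$, put $a:=d(w,\ox)/2$, $\ph(\ox):=0$, $\ph(w):=-a^2$, and $\ph:=\infty$ elsewhere. For $\lm=1/2$, formula \eqref{radius} says that $d(\ox;B_a(w))=a$. Thus any two points have approximate midpoints, and a complete metric space with this property is a length space \cite[Section~2.4]{BBI}.
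\end{Remark}

\section{Relationships for General Envelopes}\label{sec:cost}

The qualitative part of Theorem~\ref{main} extends beyond squared distances, and we now determine how far. Let $(X,d)$ be a metric space. By a {\em cost} we mean a function $c\colon X\times X\to[0,\infty)$ such that $c(x,x)=0$ and $c(\cdot,x)$ is upper semicontinuous for every $x$. Put
$$
e^c_\lm\ph(x):=\inf_{w\in X}\Big\{\ph(w)+\frac1\lm c(w,x)\Big\}\le\ph(x).
$$
Fix a nonisolated point $\ox$, and let $\mathcal F$ be the class of l.s.c.\ functions $\ph\colon X\to\oR$ that are bounded below and finite at $\ox$. With $c_r(w):=\inf_{x\in B_r(\ox)}c(w,x)$, consider a {\em descent} condition and a {\em separation} condition:

\smallskip
{\bf(D)} If $r>0$, $\sup_kc(w_k,\ox)<\infty$, and $c(w_k,\ox)-c_r(w_k)\to0$, then $w_k\to\ox$.

{\bf(S)} If $x_k\to\ox$ and $c(w_k,x_k)\to0$, then $w_k\to\ox$.

\smallskip\noindent
We say that $c$ {\em preserves local minimality at} $\ox$ if the following are equivalent for each $\ph\in\mathcal F$:

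\smallskip
{\bf(a)} $\ox$ is a local minimizer of $\ph$.

{\bf(b)} $\ox$ is a local minimizer of $e^c_\lm\ph$ for all small $\lm>0$.

{\bf(c)} $\ox$ is a local minimizer of $e^c_\lm\ph$ for some $\lm>0$.

\begin{Theorem}[\bf costs preserving local minimality]\label{cost}
The implication {\rm(c)}$\Longrightarrow${\rm(a)} holds for all $\ph\in\mathcal F$ if and only if {\rm(D)} holds. The cost $c$ preserves local minimality at $\ox$ if and only if both {\rm(D)} and {\rm(S)} hold.
\end{Theorem}
\begin{proof}
Assume (D), and let $\ox$ minimize $e^c_\lm\ph$ on $B_r(\ox)$. Take a minimizing sequence $\{w_k\}$ for the finite number $m:=e^c_\lm\ph(\ox)$. The costs $c(w_k,\ox)$ are bounded because $\ph$ is bounded below. Moreover,
$$
m\le\ph(w_k)+\frac1\lm c_r(w_k)\le\ph(w_k)+\frac1\lm c(w_k,\ox)\to m.
$$
By (D) we have $w_k\to\ox$, so $\ph(\ox)\le\liminf_k\ph(w_k)\le m$. Hence
\begin{equation}\label{contact}
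e^c_\lm\ph(\ox)=\ph(\ox),
\end{equation}
and $\ph\ge e^c_\lm\ph\ge\ph(\ox)$ on $B_r(\ox)$. This is (a).

If (D) fails, there are $r,\delta,K>0$ and points $w_k\notin B_\delta(\ox)$ with $c(w_k,\ox)\le K$ and $c(w_k,\ox)-c_r(w_k)\to0$. Define
$$
\ph(w):=\begin{cases}\delta-d(w,\ox)&\text{if }w\in B_\delta(\ox),\\-\min\{K,c_r(w)\}&\text{otherwise.}\end{cases}
$$
The function $c_r$ is upper semicontinuous, being an infimum of such functions. So $\ph$ is l.s.c.\ and nonpositive on the closed set $X\setminus B_\delta(\ox)$, and it is continuous and positive on the ball. Thus $\ph\in\mathcal F$. By construction $e^c_1\ph\ge0$ on $B_r(\ox)$, while
$$
e^c_1\ph(\ox)\le c(w_k,\ox)-c_r(w_k)\to0.
$$
Hence (c) holds. But (a) fails because $\ox$ is not isolated. This proves the first assertion.

It remains to show that, under (D), the implication (a)$\Longrightarrow$(b) on $\mathcal F$ is equivalent to (S). Condition (S) says that for every $r>0$ there are $\delta,\eta>0$ with
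\begin{equation}\label{sep}
c(w,x)\ge\eta\quad\text{whenever }w\notin B_r(\ox)\text{ and }x\in B_\delta(\ox).
\end{equation}
Suppose that $\ph\ge\ph(\ox)$ on $B_r(\ox)$ and that \eqref{sep} holds. If $\lm(\ph(\ox)-\inf\ph)\le\eta$, then $\ph(w)+c(w,x)/\lm\ge\ph(\ox)\ge e^c_\lm\ph(\ox)$ for all $w\in X$ and $x\in B_\delta(\ox)$. This gives (b).

Conversely, apply (a)$\Longrightarrow$(b) to the function $\ph\in\mathcal F$ equal to $0$ on $B_r(\ox)$ and to $-1$ elsewhere. By \eqref{contact}, there are $\lm,\delta>0$ with $e^c_\lm\ph\ge0$ on $B_\delta(\ox)$. This is \eqref{sep} with $\eta=\lm$.
\end{proof}

For infimal convolutions and Bregman envelopes, the two conditions reduce to one.

\begin{Corollary}\label{bregman}
Let $X$ be a Banach space, and let $c$ have one of the following forms:

{\bf(i)} $c(w,x)=g(x-w)$, where $g\colon X\to[0,\infty)$ is convex and continuous with $g(0)=0$.

{\bf(ii)} $c(w,x)=\omega(w)-\omega(x)-\la\nabla\omega(x),w-x\ra$, where $\omega\colon X\to\R$ is convex and of class $C^1$.

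\noindent Then $c$ preserves local minimality at $\ox$ if and only if
\begin{equation}\label{total}
c(w_k,\ox)\to0\quad\Longrightarrow\quad w_k\to\ox.
\end{equation}
\end{Corollary}
\begin{proof}
Since (S) implies \eqref{total}, it suffices to derive (D) and (S) from \eqref{total}. Both costs satisfy
\begin{equation}\label{super}
c(w,x)\ge c(w,y)+c(y,x)\quad\text{for all }y\in[x,w].
\end{equation}
In case (i) this follows from $g(\theta z)\le\theta g(z)$ for $\theta\in[0,1]$. In case (ii) it follows from the monotonicity of $\nabla\omega$ and the identity
\begin{equation}\label{three}
c(w,x)=c(w,y)+c(y,x)+\la\nabla\omega(y)-\nabla\omega(x),w-y\ra,\qquad w,x,y\in X.
\end{equation}
Let $0<\delta<r$ and $\|w-\ox\|\ge\delta$. Applying \eqref{super} to the point of $[\ox,w]$ at distance $\delta$ from $\ox$ gives
$$
c(w,\ox)-c_r(w)\ge\inf_{\|y-\ox\|=\delta}c(y,\ox).
$$
The right-hand side is positive by \eqref{total}, which proves (D).

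In case (i), condition \eqref{total} says that $g(z_k)\to0$ forces $z_k\to0$, and (S) follows. In case (ii), suppose that $x_k\to\ox$ and $c(w_k,x_k)\to0$ while $\|w_k-\ox\|\ge\delta>0$. For large $k$, choose $y_k\in[x_k,w_k]$ with $\|y_k-\ox\|=\delta$. Then $c(y_k,x_k)\to0$ by \eqref{super}, and \eqref{three} gives
$$
c(y_k,\ox)=c(y_k,x_k)+c(x_k,\ox)+\la\nabla\omega(x_k)-\nabla\omega(\ox),y_k-x_k\ra\to0.
$$
This contradicts \eqref{total}.
\end{proof}

Case (i) covers the kernels $\|\cdot\|^p/p$, $p\ge1$, whose envelopes on $\R^n$ are studied in \cite{KA} for $p>1$. In case (ii), condition \eqref{total} is the {\em total convexity} of $\omega$ at $\ox$; see \cite{BI}. Strict convexity implies it in finite dimensions, but not in general, as $\omega(x)=\sum_nx_n^2/n$ on $\ell^2$ shows.

\section{Relationships for Strong and Weak Sharp Minimizers}\label{sec:growth}

We return to Moreau envelopes on a Banach space. In this section and the next, we assume that $\ox$ is a local minimizer of $e_\lm\ph$. Theorem~\ref{main} says exactly when this happens; in particular, it happens at every local minimizer of $\ph$ if $0<\lm<\olm$.

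\begin{Theorem}[\bf growth of Moreau envelopes]\label{growth}
Let $\ph\colon X\to\oR$ be proper and l.s.c., and let $\ox$ be a local minimizer of $e_\lm\ph$. Suppose that $\ph$ is not constant near $\ox$, and let $\sigma>0$.

{\bf(i)} $\ox$ is a strong local minimizer of $\ph$ with modulus $\sigma$ if and only if it is a strong local minimizer of $e_\lm\ph$ with modulus $\sigma/(1+\sigma\lm)$.

{\bf(ii)} If $\ox$ is a weak sharp local minimizer of $\ph$ of order $2$ with modulus $\sigma$, then it is one of $e_\lm\ph$ with modulus $\sigma/(1+\sigma\lm)$. The converse holds if $\{\ph=\ph(\ox)\}\cap B_\delta(\ox)$ is convex for some $\delta>0$. In all cases,
\begin{equation}\label{upper2}
\sigma_2(e_\lm\ph,\ox)\le\min\big\{\sigma_2(\ph,\ox),1/\lm\big\}.
\end{equation}

{\bf(iii)} If $p>2$, then $\sigma_p(e_\lm\ph,\ox)=\sigma_p(\ph,\ox)$.

{\bf(iv)} If $0<p<2$, then $\sigma_p(e_\lm\ph,\ox)=0$. If in addition $\sigma_p(\ph,\ox)>0$, then $\sigma_2(e_\lm\ph,\ox)=1/\lm$.
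\end{Theorem}
\begin{proof}
We may take $\ox=0$ and $\ph(0)=0$. Fix a small $\delta\in(0,\rho_\lm)$, and put $S:=\{\ph=0\}\cap B_\delta(0)$ and $d(x):=d(x;S)$. By Theorem~\ref{main}(ii), also $S=\{e_\lm\ph=0\}\cap B_\delta(0)$. On $B_{\delta/2}(0)$, the distance in Definition~\ref{def}(iii) therefore equals $d$ for both functions.

Restricting $w$ to $S$ in \eqref{env} gives $e_\lm\ph\le d^2/(2\lm)$. The set $S=\{\ph\le0\}\cap B_\delta(0)$ is closed in $B_\delta(0)$ and is not a neighborhood of $0$, so $d$ takes positive values arbitrarily close to $0$. Together with $e_\lm\ph\le\ph$, this proves \eqref{upper2}, the inequality $\le$ in (iii), and the first claim in (iv).

Suppose now that $\ph\ge\frac\sigma pd^p$ on a ball $U$ around $0$. By \eqref{eb}, for $x$ near $0$ every minimizing sequence in \eqref{env} satisfies $\limsup_k\|w_k\|\le2\|x\|$, so it eventually lies in $U$. Since $d$ is $1$-Lipschitz,
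\begin{equation}\label{oned}
e_\lm\ph(x)\ge\inf_{t\ge0}\Big\{\frac\sigma pt^p+\frac1{2\lm}\big(d(x)-t\big)^2\Big\}\quad\text{for $x$ near }0.
\end{equation}
For $p=2$ the infimum is $\frac\sigma{2(1+\sigma\lm)}d^2(x)$, which proves the first claim in (ii).

For $p>2$ and $\theta\in(0,1)$, splitting the infimum at $t=(1-\theta)d(x)$ bounds it below by
$$
\min\Big\{\frac\sigma p(1-\theta)^pd^p(x),\ \frac{\theta^2}{2\lm}d^2(x)\Big\}.
$$
Near $0$ this minimum equals its first term. Hence $\sigma_p(e_\lm\ph,0)\ge\sigma(1-\theta)^p$, and letting $\theta\downarrow0$ completes (iii).

If $p<2$ and $\sigma_p(\ph,0)>0$, then every $\sigma>0$ is a modulus of order $2$ for $\ph$. Letting $\sigma\to\infty$ in the first claim of (ii) and using \eqref{upper2} completes (iv).

For the converse in (ii), let $S$ be convex, put $\tau:=\sigma\lm$, and suppose that $e_\lm\ph\ge\frac\sigma{2(1+\tau)}d^2$ near $0$. Given $w$ near $0$, choose $z_k\in S$ with $\|w-z_k\|\le\|w\|$ and $\|w-z_k\|\to d(w)$. The points $x_k:=w+\tau(w-z_k)$ satisfy $\|x_k\|\le(1+\tau)\|w\|$. Since $w=(x_k+\tau z_k)/(1+\tau)$ and $d$ is convex, we have $d(x_k)\ge(1+\tau)d(w)$. Therefore
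$$
\ph(w)\ge e_\lm\ph(x_k)-\frac{\tau^2}{2\lm}\|w-z_k\|^2\ge\frac{\sigma(1+\tau)}2d^2(w)-\frac{\sigma\tau}2\|w-z_k\|^2\longrightarrow\frac\sigma2d^2(w).
$$
Finally, either condition in (i) implies that $S=\{0\}$ for small $\delta$. So (i) follows from (ii).
\end{proof}

Assertion (i) extends \cite[Theorem~4.3]{KKMP} from Hilbert spaces to all Banach spaces. It needs neither weak lower semicontinuity nor attainment, and it involves a single value of $\lm$. By (ii)--(iv), the functions $\ph$ and $e_\lm\ph$ have weak sharp minima of the same orders $p\ge2$ at $\ox$, while every lower order is lost.

\begin{Example}\label{ex:nonconvex}
Convexity cannot be omitted from the converse in (ii), and \eqref{upper2} is sharp. Let $S:=\{0\}\cup\{2^{-k}\mid k\ge0\}\subset\R$. Put $\ph:=\frac\sigma2d^2(\cdot;S)$ on $S$ and at the midpoints of the intervals $[2^{-k-1},2^{-k}]$, and $\ph:=\infty$ elsewhere. This function is l.s.c., and $\sigma_2(\ph,0)=\sigma$.

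If $w$ is one of the midpoints and $x$ lies in its interval, then $d(w;S)\ge d(x;S)$. For all other pairs with $w\in\dom\ph$, we have $|w-x|\ge d(x;S)$. Hence $e_\lm\ph\ge\frac12\min\{\sigma,1/\lm\}d^2(\cdot;S)$, and
$$
\sigma_2(e_\lm\ph,0)=\min\{\sigma,1/\lm\}>\frac\sigma{1+\sigma\lm}.
$$
\end{Example}

\section{Relationships for Tilt-Stable Minimizers}\label{sec:tilt}

Unlike the properties above, tilt stability of the envelope depends on the norm. For a convex function $h\colon X^*\to\R$, put
$$
\Delta h(v,u):=h(v+u)+h(v-u)-2h(v)\ge0,\qquad\ell(h):=\limsup_{(v,u)\to(0,0),\ u\ne0}\frac{\Delta h(v,u)}{\|u\|^2}.
$$
Let $q:=\frac12\|\cdot\|^2$ on $X^*$. By homogeneity,
$$
L_X:=\ell(q)=\sup_{v,u\in X^*,\ u\ne0}\frac{\|v+u\|^2+\|v-u\|^2-2\|v\|^2}{2\|u\|^2}\in[1,\infty].
$$
The space $X$ is {\em $2$-uniformly convex} if its modulus of convexity is at least $a\ve^2$ for some $a>0$. We use the following facts from \cite{BCL}. The constant $L_X$ is finite if and only if $X$ is $2$-uniformly convex. For $X=L^p[0,1]$ with $1<p\le2$, it equals $1/(p-1)$. For $p=1$ and $p>2$, the space $L^p[0,1]$ is not $2$-uniformly convex.

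The next lemma is a local form of the classical duality between stability of minimizers and smoothness of the conjugate \cite{AsR}. It is closely related to the description of tilt stability by uniform quadratic growth \cite{BS,DL}. We include a proof because we need the exact constant.

\begin{Lemma}\label{dual}
Let $f\colon\B_\gamma(0)\to[0,\infty]$ be l.s.c.\ with $f(0)=0$. Put
$$
h(v)=h_{f,\gamma}(v):=\sup_{\|x\|\le\gamma}\big\{\la v,x\ra-f(x)\big\},\qquad v\in X^*,
$$
and let $M(v)$ be the set of maximizers. For $\kappa>0$, the following are equivalent:

{\bf(a)} $M$ is single-valued and $\kappa$-Lipschitz near $0$.

{\bf(b)} $\Delta h(v,u)\le\kappa\|u\|^2$ for all $v$ and $u$ near $0$.

\noindent In this case $M(0)=\{0\}$, and $0$ is a strong local minimizer of $f$.
\end{Lemma}
\begin{proof}
The function $h$ is convex and $\gamma$-Lipschitz, with $h(0)=0$ and $0\in M(0)$. Under (a), for small $v$ and $u$ the number $\la u,M(v+tu)\ra$ is a subgradient of $t\mapsto h(v+tu)$ at each $t\in[-1,1]$. Therefore
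$$
\Delta h(v,u)=\int_0^1\la u,M(v+tu)-M(v-tu)\ra\,dt\le\kappa\|u\|^2.
$$

Now let (b) hold for $\|v\|,\|u\|\le\delta$, and fix $v\in\B_\delta(0)$. If $x$ and $x'$ attain $h(v)$ up to $\ve$, then
$$
h(v+u)\ge h(v)+\la u,x\ra-\ve,\qquad h(v-u)\ge h(v)-\la u,x'\ra-\ve.
$$
Adding these and taking the supremum over $\|u\|=t\in(0,\delta]$ gives $\|x-x'\|\le\kappa t+2\ve/t$. The sets of $\ve$-maximizers are thus nonempty, closed, and nested, with diameters tending to $0$ as $\ve\downarrow0$. By completeness, $M(v)$ is a single point.

Put $R(v,v'):=h(v')-h(v)-\la v'-v,M(v)\ra\ge0$. Since $R(v,v+u)+R(v,v-u)=\Delta h(v,u)$, we have $R(v,v+u)=o(\|u\|)$ as $u\to0$. For $v,v'\in\B_\delta(0)$, the continuous function
$$
t\mapsto\frac\kappa2t^2\|v'-v\|^2-R\big(v,v+t(v'-v)\big),\qquad t\in[0,1],
$$
is midpoint convex by (b), hence convex. Its value and right derivative at $0$ vanish, so
\begin{equation}\label{descent}
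R(v,v')\le\frac\kappa2\|v'-v\|^2.
\end{equation}
Let $v,v'\in\B_{\delta/3}(0)$ and $z\in X^*$ with $\|z\|=\|v'-v\|$. Then $v'+z\in\B_\delta(0)$, and \eqref{descent} gives
$$
\la z,M(v)-M(v')\ra=R(v,v')+R(v',v'+z)-R(v,v'+z)\le\kappa\|v'-v\|^2.
$$
Taking the supremum over $z$ proves (a).

Finally, \eqref{descent} gives $h(v)\le\frac\kappa2\|v\|^2$ on $\B_\delta(0)$. For $\|x\|\le\min\{\gamma,\kappa\delta\}$, choose $v$ with $\|v\|=\|x\|/\kappa$ and $\la v,x\ra=\|x\|^2/\kappa$. Then $f(x)\ge\la v,x\ra-h(v)\ge\|x\|^2/(2\kappa)$.
\end{proof}

\begin{Theorem}[\bf tilt stability of Moreau envelopes]\label{tiltthm}
Let $\ph\colon X\to\oR$ be proper and l.s.c.\ on a Banach space $X$, and let $\ox$ be a local minimizer of $e_\lm\ph$. Then
\begin{equation}\label{tiltbounds}
\max\big\{\tilt(\ph,\ox),\lm L_X\big\}\le\tilt(e_\lm\ph,\ox)\le\tilt(\ph,\ox)+\lm L_X.
\end{equation}
Thus $\ox$ is a tilt-stable local minimizer of $e_\lm\ph$ if and only if it is one of $\ph$ and $X$ is $2$-uniformly convex. Moreover, the identity
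\begin{equation}\label{hilbert}
\tilt(e_\lm\ph,\ox)=\tilt(\ph,\ox)+\lm
\end{equation}
holds for all such $\ph$ and $\ox$ if and only if $X$ is a Hilbert space.
\end{Theorem}
\begin{proof}
Take $\ox=0$ and $\ph(0)=0$, and write $e:=e_\lm\ph$. For small $\gamma>0$, estimate \eqref{eb} gives
\begin{equation}\label{localized}
e(x)=\inf_{\|w\|\le3\gamma}\Big\{\ph(w)+\frac1{2\lm}\|w-x\|^2\Big\}\quad\text{for all }x\in\B_\gamma(0).
\end{equation}
Being a finite-valued infimum of uniformly Lipschitz functions, $e$ is Lipschitz on $\B_\gamma(0)$. So Lemma~\ref{dual} applies to both $\ph$ and $e$ on small balls. If $0$ is a strong local minimizer of neither function, then both tilt bounds are infinite, and \eqref{tiltbounds} and \eqref{hilbert} hold.

Otherwise, Theorem~\ref{growth}(i) allows us to choose $a>0$ and shrink $\gamma$ so that $\ph\ge e\ge\frac a2\|\cdot\|^2$ on $\B_{3\gamma}(0)$. Let $f$ be either function. On this ball, $\la v,x\ra-f(x)\ge0$ forces $\|x\|\le2\|v\|/a$. Hence any two of the functions $h_{f,t}$, $0<t\le3\gamma$, agree near $v=0$. Write $h_f:=h_{f,\gamma}$. Since the radius in Definition~\ref{def}(iv) can be decreased, Lemma~\ref{dual} yields
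\begin{equation}\label{tiltell}
\tilt(f,0)=\ell(h_f).
\end{equation}

We claim that the usual formula for the conjugate of an infimal convolution holds locally:
\begin{equation}\label{conj}
h_e=h_\ph+\lm q\quad\text{near }0\in X^*.
\end{equation}
Indeed, \eqref{localized} and the inequality $\la v,x-w\ra-\frac1{2\lm}\|x-w\|^2\le\lm q(v)$ give $h_{e,\gamma}\le h_{\ph,3\gamma}+\lm q$. In the other direction, for $w,z\in\B_\gamma(0)$ we have
$$
h_{e,2\gamma}(v)\ge\la v,w+z\ra-e(w+z)\ge\big(\la v,w\ra-\ph(w)\big)+\Big(\la v,z\ra-\frac1{2\lm}\|z\|^2\Big).
$$
If $\lm\|v\|\le\gamma$, the supremum of the right-hand side is $h_{\ph,\gamma}(v)+\lm q(v)$. This proves \eqref{conj}.

Consequently, $\Delta h_e=\Delta h_\ph+\lm\Delta q$ near $(0,0)$. Both summands are nonnegative, so \eqref{tiltbounds} follows from \eqref{tiltell}. In a Hilbert space $\Delta q(v,u)=\|u\|^2$, which gives \eqref{hilbert}.

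Conversely, the indicator function of $\{0\}$ has tilt bound $0$, so its envelope has tilt bound $\lm L_X$ by \eqref{tiltbounds}. Thus \eqref{hilbert} forces $L_X=1$, that is,
$$
\|v+u\|^2+\|v-u\|^2\le2\|v\|^2+2\|u\|^2\quad\text{for all }v,u\in X^*.
$$
Replacing $(v,u)$ by $(v+u,v-u)$ gives the opposite inequality. Hence the parallelogram law holds in $X^*$, and $X$ is a Hilbert space.
\end{proof}

\begin{Remark}
Both bounds in \eqref{tiltbounds} are attained by the indicator function of a point. The upper bound is also attained by its envelopes $\ph=\|\cdot\|^2/(2\mu)$, for which $e_\lm\ph=\|\cdot\|^2/(2(\mu+\lm))$. In $L^p[0,1]$ with $1<p\le2$, taking the envelope increases the tilt bound by at most $\lm/(p-1)$. For $p=1$ or $p>2$, no Moreau envelope of a proper l.s.c.\ function on $L^p[0,1]$ has a tilt-stable local minimizer.
\end{Remark}

\section{Open Questions}\label{sec:open}

The results above decide when Moreau envelopes on Banach spaces preserve local, strong, weak sharp, and tilt-stable minimizers. Three further problems are not settled here.

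\medskip
$\bullet$ For which nonconvex solution sets does the converse in Theorem~\ref{growth}(ii) hold? Example~\ref{ex:nonconvex} shows that some regularity is needed.

\medskip
$\bullet$ In $L^p[0,1]$ with $1<p<2$, how small can $\tilt(e_\lm\ph,\ox)$ be for a prescribed positive value of $\tilt(\ph,\ox)$?

\medskip
$\bullet$ What replaces Theorem~\ref{cost} for extended-real-valued costs, such as Bregman distances at boundary points of their domains?

\begin{thebibliography}{99}
\small
\bibitem{AR} S. Adly and R. T. Rockafellar, Variational modulus of convexity under Moreau envelopes: attenuation, recovery, and oracle tuning, preprint, \url{https://sites.math.washington.edu/~rtr/papers/rtr276-ConvModulusRegularization.pdf}.

\bibitem{ATP} M. Ahookhosh, A. Themelis and P. Patrinos, A Bregman forward-backward linesearch algorithm for nonconvex composite optimization: superlinear convergence to nonisolated local minima, {\em SIAM J. Optim.} {\bf 31} (2021), 653--685. Numbering refers to arXiv:1905.11904.

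\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below, {\em Invent. Math.} {\bf 195} (2014), 289--391.

\bibitem{AsR} E. Asplund and R. T. Rockafellar, Gradients of convex functions, {\em Trans. Amer. Math. Soc.} {\bf 139} (1969), 443--467.

\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, {\em Invent. Math.} {\bf 115} (1994), 463--482.

\bibitem{BS} J. F. Bonnans and A. Shapiro, {\em Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{BBI} D. Burago, Yu. Burago and S. Ivanov, {\em A Course in Metric Geometry}, American Mathematical Society, Providence, 2001.

\bibitem{BI} D. Butnariu and A. N. Iusem, {\em Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization}, Kluwer, Dordrecht, 2000.

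\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential, {\em SIAM J. Optim.} {\bf 23} (2013), 256--267.

\bibitem{JD} P. T. Jackway and M. Deriche, Scale-space properties of the multiscale morphological dilation-erosion, {\em IEEE Trans. Pattern Anal. Mach. Intell.} {\bf 18} (1996), 38--51.

\bibitem{KA} A. Kabgani and M. Ahookhosh, Moreau envelope and proximal-point methods under the lens of high-order regularization, arXiv:2503.04577.

\bibitem{KKMP} P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, Local minimizers of nonconvex functions in Banach spaces via Moreau envelopes, arXiv:2311.18586 (November 2023 version).

\bibitem{KKMP2} P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, Second-order subdifferential optimality conditions in nonsmooth optimization, arXiv:2312.16277.

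\bibitem{KKMP3} P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, Variational and strong variational convexity in infinite-dimensional variational analysis, arXiv:2309.13779.

\bibitem{MN} B. S. Mordukhovich and T. T. A. Nghia, Second-order variational analysis and characterizations of tilt-stable optimal solutions in infinite-dimensional spaces, {\em Nonlinear Anal.} {\bf 86} (2013), 159--180.

\bibitem{MS} B. S. Mordukhovich and M. E. Sarabi, Generalized Newton algorithms for tilt-stable minimizers in nonsmooth optimization, {\em SIAM J. Optim.} {\bf 31} (2021), 1184--1214.

\bibitem{Moreau} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, {\em Bull. Soc. Math. France} {\bf 93} (1965), 273--299.

\bibitem{PR} R. A. Poliquin and R. T. Rockafellar, Tilt stability of a local minimum, {\em SIAM J. Optim.} {\bf 8} (1998), 287--299.

\bibitem{RW} R. T. Rockafellar and R. J-B Wets, {\em Variational Analysis}, Springer, Berlin, 1998.

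\bibitem{SW} M. Studniarski and D. E. Ward, Weak sharp minima: characterizations and sufficient conditions, {\em SIAM J. Control Optim.} {\bf 38} (1999), 219--236.

\bibitem{Wang} Y. Wang, S. Li, Y. Hu, M. Li and X. Li, The behavior of error bounds via Moreau envelopes, arXiv:2308.08735.
\end{thebibliography}
\end{document}
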